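\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\ve}{\varepsilon}
\newcommand{\emax}{\varepsilon_{\rm max}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\Large\bf Hardness of Improving Polyak's Radius\\[4pt] for Quadratic Maps}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
Polyak gave a radius below which the image of a ball under a quadratic map is convex, and Dymarsky replaced it by a larger one, which can be infinite. We show that in the worst case, with the dimensions unbounded, no part of this gain can be obtained efficiently. It is $\ER$-complete, and hence NP-hard, to distinguish maps that lose convexity at every radius above Polyak's from maps that send every ball centered at the origin to a smooth strongly convex body. This holds for real and complex maps, even when Polyak's radius is known exactly. Under the Exponential Time Hypothesis, a version with any fixed margin in the radius stays hard when both alternatives survive perturbations of constant size. Unconditionally, we construct real maps with $m$ components and infinite Dymarsky radius for which sum-of-squares certificates of Dymarsky's condition have bounded degree below Polyak's radius and need degree $\Omega(\sqrt m)$ from that radius on.

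\section{Introduction and Main Results}

\subsection{Convexity Radius of a Quadratic Map}
An optimization problem whose data are the components of a map $f$ becomes convex in the image space once its domain is cut down to a ball with convex image. The larger the ball one can certify, the more useful this is. We consider maps from $\R^n$ or $\C^n$ to $\R^m$ given by
\begin{equation}\label{QM}
f_i(x)=x^*A_i\,x-v_i^*x-x^*v_i ,
\end{equation}
with symmetric (hermitian) $A_i$, and the balls $B_\ve=\{x:|x|\le\ve\}$. For $c\in\R^m$ write $c\cdot A=\sum c^iA_i$ and $c\cdot v=\sum c^iv_i$. The operator norm is $\|\cdot\|$, and a number added to a matrix stands for a multiple of the identity. Put
\[
\nu=\min_{|c|=1}|c\cdot v| ,\qquad L=\max_{|c|=1}\|c\cdot A\| ,\qquad L_P=\Big(\sum_i\|A_i\|^2\Big)^{1/2}\ge L .
\]
We only consider maps with $\nu,L>0$. Polyak's convexity principle \cite{Polyak} yields two radii up to which $f(B_\ve)$ is convex,
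\begin{equation}
\ve_0=\frac{\nu}{2L_P}\ \le\ \ve_P=\frac{\nu}{2L} .
\end{equation}
The first is an elementary formula. We call the second \emph{Polyak's radius}. Xia \cite{Xia} obtained further estimates by bounding $L$ more carefully.

Dymarsky \cite{Dym} went beyond $\ve_P$. With $\lambda_{\rm m}(M)=\min\{\lambda_{\rm min}(M),0\}$, he introduced
\begin{equation}\label{emax}
\emax=\lim_{\epsilon\to0^+}\min_{|c|=1}\big|(c\cdot A-\lambda_{\rm m}(c\cdot A)+\epsilon)^{-1}c\cdot v\big| ,\qquad
\ve_{\rm est}=\min_{|c|=1}\frac{|c\cdot v|}{2\|c\cdot A\|} .
\end{equation}
We use two of his results \cite[Proposition 1 and Section 4]{Dym}. The set $f(B_\ve)$ is smooth and strongly convex for $0<\ve<\emax$, and $\ve_P\le\ve_{\rm est}\le\emax$.

The radius $\emax$ can be far larger than $\ve_P$, but \eqref{emax} is a non-convex problem. Conservative estimates and semidefinite relaxations were proposed in \cite{Dym}. A closely related quantity was estimated in \cite{Dym2} and computed by stochastic search in \cite{DGVP}. This raises the question of how much of the gain from $\ve_P$ to $\emax$ an efficient method can be guaranteed to recover.

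The known negative results do not answer it. Polyak \cite{Polyak} gave a planar map for which his bound is attained, but this does not restrict an estimate that adapts to the map. Ramana and Goldman \cite{RG} proved that deciding convexity of the full image $f(\R^n)$ is NP-hard, a statement that involves no radius. The constant $L$ is a tensor spectral norm, and such norms are hard to compute \cite{HL,HM,Maj}. That is an obstacle to evaluating $\ve_P$, and it says nothing about passing $\ve_P$ once it is known.

\subsection{Limits of Efficient Estimates}
We compare the two extreme kinds of behavior. A map is \emph{tight} if $f(B_\ve)$ is non-convex for every $\ve>\ve_P$. In this case $\emax=\ve_P$. A map is \emph{unobstructed} if $\emax=\infty$. In this case $f(B_\ve)$ is smooth and strongly convex for every $\ve>0$.

In complexity statements maps have rational coefficients, and $m,n$ are part of the input. The class $\ER\supset{\rm NP}$ consists of the problems reducible in polynomial time to solvability of a system of polynomial equations and inequalities over $\R$. Propositions 1--3 hold in both the real and the complex case.

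\head{Proposition 1.} Deciding whether a map is tight, under the promise that it is tight or unobstructed, is $\ER$-complete. It remains so for maps with $\nu=\sqrt2$, $L=1$ and $\ve_{\rm est}=\ve_P=1/\sqrt2$, whose matrices $A_i$ depend only on $m$ and have entries in $\{0,\pm\frac12,1\}$.
\medskip

The gap here, from $\ve_P$ to $\infty$, is the widest that Polyak's theorem allows. In particular, neither $\emax$ nor the true radius of convexity can be approximated within any finite factor in polynomial time unless ${\rm P}={\rm NP}$. If we give up an arbitrarily small factor, $\ve_P$ can be replaced by the elementary radius $\ve_0$.

\head{Proposition 2.} For every fixed rational $\delta>0$ it is $\ER$-hard to distinguish maps for which $f(B_\ve)$ is non-convex for all $\ve>(1+\delta)\ve_0$ from unobstructed maps.

\head{Corollary.} Assume ${\rm P}\ne{\rm NP}$ and fix a rational $\delta>0$. Suppose a polynomial-time algorithm returns, for every $f$, a rational number $\ve^2$ such that $f(B_\ve)$ is convex. Then there is an unobstructed map on which it returns $\ve\le\ve_P$, and one on which it returns $\ve\le(1+\delta)\ve_0$.
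\medskip

One might suspect that the difficulty is confined to ill-conditioned maps. To address this we define
\[
\dist(f,f')=\max_{|c|=1}\max\big\{\|c\cdot(A-A')\|,\ |c\cdot(v-v')|\big\} .
\]
The Exponential Time Hypothesis (ETH) implies that 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ \cite{IPZ}.

\head{Proposition 3.} Assume ETH. For every $\delta>0$ there is a constant $\theta>0$ such that, for any $\beta>0$, no algorithm running in time $\exp((\log\ell)^{2-\beta})$ on inputs of length $\ell$ distinguishes the following two cases for maps with $\nu=\sqrt2$, $L=1$.
\begin{enumerate}
\item For $\ve=(1+\delta)\ve_P(f)$, the set $f'(B_\ve)$ is non-convex whenever $\dist(f,f')\le\theta$.
\item Every $f'$ with $\dist(f,f')\le\theta$ is unobstructed.
\end{enumerate}

Our last result concerns semidefinite methods and needs no complexity assumption. By Lemma 4 below, $\ve<\emax$ holds exactly when the following system in $c\in\R^m$, $\lambda\in\R$, vectors $x,u$ and an $n\times n$ matrix $W$ has no solution:
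\begin{equation}\label{sys}
\begin{gathered}
|c|^2=1,\quad c\cdot A-\lambda=WW^*,\quad \lambda=u^*(c\cdot A)u,\quad (c\cdot A-\lambda)x=c\cdot v,\\
-\lambda\ge0,\qquad 1-|u|^2\ge0,\qquad \ve^2-|x|^2\ge0 .
\end{gathered}
\end{equation}
In the real case write the equations as $F_i=0$ and the inequalities as $G_j\ge0$. A \emph{certificate of degree $D$} for the radius $\ve$ is a polynomial identity
\begin{equation}\label{cert}
-1=\sum_{J\subset\{1,2,3\}}\sigma_J\prod_{j\in J}G_j+\sum_i h_iF_i
\end{equation}
in which each $\sigma_J$ is a sum of squares and each summand has degree at most $D$. Finding one is a semidefinite program. By the Positivstellensatz, a certificate of some degree exists for every $\ve<\emax$.

\head{Proposition 4.} For every odd $k\ge3$ there is an explicit unobstructed real map with $m=3k^2$ and $n=O(k^4)$ with the following properties. Every $\ve<\ve_P$ has a certificate whose degree is bounded by an absolute constant. Every certificate for a radius $\ve\ge\ve_P$ has degree at least $k/8$.
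\medskip

All four propositions come from one family of maps, constructed in section \ref{family}. Section \ref{hard} proves Propositions 1--3, and section \ref{sos} proves Proposition 4.

\section{An All-or-Nothing Family of Maps}\label{family}
Suppose $\lambda_{\rm min}(c\cdot A)<0$. The direction $c$ contributes a finite value to $\emax$ only if $c\cdot v$ is orthogonal to the lowest eigenspace of $c\cdot A$. That value is as small as $\ve_P$ only if, in addition, $c\cdot v$ lies in the highest eigenspace. We will make the first event happen only at solutions of a given quadratic system, and make the second hold automatically there.

\subsection{The Quadratic Part}
Fix $k\ge2$ and $m=3k^2$. We identify $\R^m$ with the real $k\times3k$ matrices $c=(c_0|c_1|c_2)$, split into three square blocks. Matrices regarded as vectors carry the product $\langle c,d\rangle=\Tr(c^Td)$ and the Frobenius norm $|c|$. Let
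\[
\V=\{\xi\xi^T:\ \xi\in\R^k,\ |\xi|=1\} .
\]
Let $\wedge^2c$ be the matrix of $2\times2$ minors of $c$, and define
\[
p(c)=(cc^T,\ \wedge^2c,\ \wedge^2c) .
\]
With $Z=c^Td$ we have $\langle cc^T,dd^T\rangle=|Z|^2$, and the Cauchy--Binet formula gives $2\langle\wedge^2c,\wedge^2d\rangle=(\Tr Z)^2-\Tr Z^2$. Therefore
\begin{equation}\label{pp}
\langle p(c),p(d)\rangle=\langle c,d\rangle^2+\tfrac12|c^Td-d^Tc|^2 .
\end{equation}
In particular $|p(c)|=|c|^2$, so $p$ is a quadratic map between spheres in the sense of \cite{Wood}. Define the linear operator $P_c$ by $2P_c\,d=p(c+d)-p(c)-p(d)$. Then $P_c\,d=P_d\,c$ and $P_c\,c=p(c)$. Our matrices are
\begin{equation}\label{A}
c\cdot A=\begin{pmatrix}0&P_c^T\\ P_c&0\end{pmatrix} .
\end{equation}
They act on the direct sum of the domain and the target of $p$, or on its complexification. Thus $n=4k^2+2\binom k2\binom{3k}2$, and the entries of each $A_i$ lie in $\{0,\pm\frac12,1\}$.

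\head{Lemma 1.} Let $|c|=1$. Then $\pm1$ are simple eigenvalues of $c\cdot A$, with eigenvectors $w_\pm(c)=(c,\pm p(c))$ of length $\sqrt2$. All other eigenvalues have modulus at most $1/\sqrt2$. If $c=(X|0|0)$ with $X\in\V$, they belong to $\{0,\pm1/\sqrt2\}$.

\head{Proof of Lemma 1.} For arbitrary $c,d$ compare the coefficients of $t$ and $t^2$ in
\[
|p(c)+2tP_c\,d+t^2p(d)|^2=|c+td|^4 .
\]
Using \eqref{pp} we find $P_c^Tp(c)=|c|^2c$ and
\begin{equation}\label{P}
|P_c\,d|^2=\tfrac12|c|^2|d|^2+\tfrac12\langle c,d\rangle^2-\tfrac14|c^Td-d^Tc|^2 .
\end{equation}
For $|c|=1$ it follows that $P_c^TP_c$ fixes $c$ and has norm at most $\frac12$ on $c^\perp$. The non-zero eigenvalues of \eqref{A} are the non-zero singular values of $P_c$ taken with both signs. This proves the first two claims.

If $c=(X|0|0)$ and $d\perp c$, the matrix $c^Td$ has rank at most one, trace zero and norm $|Xd|$. So \eqref{P} becomes $2|P_c\,d|^2=|d|^2-|Xd|^2=|(1-X)d|^2$. Hence $2P_c^TP_c$ is an orthogonal projection on $c^\perp$, which proves the last claim.
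\medskip

In particular $\|c\cdot A\|=|c|$ for all $c$, so $L=1$ and $\ve_{\rm est}=\ve_P$ whatever $v$ is. We will also use that, for $|c|=1$,
\begin{equation}\label{gap}
c\cdot A+1\ \succeq\ 1-1/\sqrt2\ >\ 2/7\qquad\text{on } w_-(c)^\perp .
\end{equation}

\subsection{The Linear Part}
Consider real linear operators $R:\R^{k\times k}\to\R^l$, with $l$ arbitrary, and $S:\R^{k\times k}\to\R^{k\times k}$. We call the pair \emph{admissible} if $\|R\|\le1$, $\|S\|\le\frac12$, and $R$ vanishes on antisymmetric matrices. One should think of $R(\xi\xi^T)=0$ as a system of quadratic equations in $\xi$. The role of $S$ is to turn a solution of this system into an actual loss of convexity.

Put $z(c)=c_1$ in the real case and $z(c)=c_1+ic_2$ in the complex case, and define
\begin{equation}\label{v}
c\cdot v=\Big(\big(c_0+R^TRc_0+S^Tz(c)\ \big|\ 2c_1\ \big|\ 2c_2\big),\ \big(c_0-S^Tz(c),\,0,\,0\big)\Big) .
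\end{equation}
Let $f_{R,S}$ be the map given by \eqref{A} and \eqref{v}. The cross terms between $c_0$ and $S^Tz$ cancel in $|c\cdot v|^2$, leaving
\begin{equation}\label{vv}
|c\cdot v|^2=2|c|^2+2\big(|Rc_0|^2+|c_1|^2+|c_2|^2\big)+|R^TRc_0+S^Tz|^2+|S^Tz|^2 .
\end{equation}
Hence $\sqrt2\,|c|\le|c\cdot v|\le3|c|$. The lower bound is attained when $c_0$ is antisymmetric and $c_1=c_2=0$. So every admissible pair gives
\[
\nu=\sqrt2,\qquad L=1,\qquad \ve_{\rm est}=\ve_P=1/\sqrt2 .
\]

\head{Lemma 2.} Let $(R,S)$ be admissible and suppose that
\[
\gamma=\min_{X\in\V}\Big(\tfrac14|RX|^2-|SX|^2\Big)>0 .
\]
Then every map $f'$ with $\dist(f_{R,S},f')\le\gamma/50$ is unobstructed.

\head{Proof of Lemma 2.} We first bound the projection of $c\cdot v$ on the lowest eigenvector and then show that the bound survives a perturbation.

{\it Projection on the lowest eigenvector.} Let $|c|=1$, $\rho=cc^T$ and $g=\re\big(w_-(c)^T\,c\cdot v\big)$. By \eqref{v},
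\[
g=1+|c_1|^2+|c_2|^2+|Rc_0|^2+\langle S(c_0+\rho),c_1\rangle-\langle\rho,c_0\rangle .
\]
The right side is affine in $\rho$. The matrix $\rho$ is positive semidefinite with trace one, so it is a convex combination of points of $\V$. We can therefore replace $\rho$ by some $X\in\V$ without increasing the right side. With $\Delta=c_0-X$ we have $1-\langle X,c_0\rangle=\frac12(|\Delta|^2+|c_1|^2+|c_2|^2)$, and so
\begin{align*}
g&\ge\tfrac12|\Delta|^2+|RX+R\Delta|^2+\tfrac32|c_1|^2+\langle2SX+S\Delta,c_1\rangle\\
&\ge\tfrac12|\Delta|^2+|RX+R\Delta|^2-\tfrac16|2SX+S\Delta|^2 .
\end{align*}
The norm bounds on $R,S$ and the Cauchy--Schwarz inequality give
\[
|2SX+S\Delta|^2\le6|SX|^2+\tfrac34|\Delta|^2,\qquad
|RX|^2\le4\big(\tfrac13|\Delta|^2+|RX+R\Delta|^2\big) .
\]
Since $\frac12-\frac18\ge\frac13$, we conclude that
\begin{equation}\label{g}
\re\big(w_-(c)^T\,c\cdot v\big)\ge\gamma\qquad\text{for all } |c|=1 .
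\end{equation}

{\it Perturbation.} Let $\theta=\gamma/50\le1/200$ and $\dist(f_{R,S},f')\le\theta$. Let $\lambda'$ be the smallest eigenvalue of $c\cdot A'$ and $u'$ a corresponding unit eigenvector. Then $|\lambda'+1|\le\theta$, so $\lambda'=\lambda_{\rm m}(c\cdot A')$ and $|(c\cdot A+1)u'|\le2\theta$. By \eqref{gap} the component of $u'$ orthogonal to $w_-(c)$ has length at most $7\theta$. The component along $w_-(c)$ thus has length at least $1/\sqrt2$. Using \eqref{g} and $|c\cdot v|\le3$ we get
\[
|u'^*(c\cdot v')|\ge\gamma/2-21\theta-\theta\ge\gamma/20 .
\]
Hence $|(c\cdot A'-\lambda'+\epsilon)^{-1}c\cdot v'|\ge\gamma/(20\epsilon)$ for every unit $c$, and $\emax(f')=\infty$.

\head{Lemma 3.} Let $(R,S)$ be admissible and suppose that $RX=0$ and $SX\neq0$ for some $X\in\V$. Then $f=f_{R,S}$ is tight. Moreover, for each $\ve>\ve_P$ there is $\theta>0$, depending only on $\ve$ and $|SX|$, such that $f'(B_\ve)$ is non-convex whenever $\dist(f,f')\le\theta$.

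\head{Proof of Lemma 3.} We find a supporting hyperplane that meets $f(B_\ve)$ in a non-convex set, and then estimate the depth of the resulting cavity.

{\it The supporting hyperplane.} Take $c=(X|0|0)$ and write $w_\pm=w_\pm(c)$. Since $p(c)=(X,0,0)$ and $RX=0$, we have $c\cdot v=w_+$. Put $x_t=\frac12w_++t\,w_-$, where $t$ is real or complex according to the case. Then $|x_t|^2=\frac12+2|t|^2$, and completing the square gives
\begin{equation}\label{square}
c\cdot f(x)=(x-x_0)^*(c\cdot A+1)(x-x_0)-1-|x|^2 .
\end{equation}
Let $\tau=\ve^2-\frac12>0$. By Lemma 1, the minimizers of \eqref{square} on $B_\ve$ are exactly the points $x_t$ with $2|t|^2=\tau$.

To find their images, note that $x_t=\big((\frac12+t)c,\ (\frac12-t)p(c)\big)$. For any $d\in\R^m$, the identities $\langle p(c),P_d\,c\rangle=\langle c,d\rangle$ and $RX=0$ give
\[
x_t^*(d\cdot A)x_t=\big(\tfrac12-2|t|^2\big)\langle c,d\rangle,\qquad
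x_t^*(d\cdot v)=\langle c,d\rangle+2\bar t\,\langle SX,z(d)\rangle .
\]
Therefore
\begin{equation}\label{face}
f(x_t)=-\Big(\big(\tfrac32+2|t|^2\big)X\ \Big|\ 4(\re t)\,SX\ \Big|\ 4(\im t)\,SX\Big) .
\end{equation}
So the hyperplane meets $f(B_\ve)$ in two distinct points in the real case and in a circle in the complex case. In both cases the center $y_\circ=-(1+\ve^2)c$ is the midpoint of two points of $f(B_\ve)$ and does not belong to $f(B_\ve)$. Thus $f$ is tight.

{\it Depth of the cavity.} Let $x\in B_\ve$ and suppose that $h=|f(x)-y_\circ|\le1$. Write $x=x_t+e$ with $e\perp w_-$. By \eqref{square},
\[
h\ge c\cdot(f(x)-y_\circ)=e^*(c\cdot A+1)e+(\ve^2-|x|^2) .
\]
Both terms are non-negative, so $\ve^2-|x|^2\le h$ and, by \eqref{gap}, $|e|\le2\sqrt h$. In particular $|x_t|\le\ve+2$. We also have
\[
|x|^2-|x_t|^2\le|e|\,(|x|+|x_t|),\qquad |f(x)-f(x_t)|\le|e|\,(|x|+|x_t|+6) .
\]
With $\kappa=4\ve+17$, these bounds and \eqref{face} give
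\[
\tau-2|t|^2=\ve^2-|x_t|^2\le\kappa\sqrt h,\qquad 4|t|\,|SX|\le|f(x_t)-y_\circ|\le\kappa\sqrt h .
\]
Use the first inequality if $2|t|^2\le\tau/2$ and the second otherwise. It follows that the distance from $y_\circ$ to $f(B_\ve)$ is at least
\[
h_0=\min\big\{1,\ \tau^2/(4\kappa^2),\ 4\tau|SX|^2/\kappa^2\big\} .
\]
If $\dist(f,f')\le\theta$, then $|f'-f|\le\eta=\theta(\ve^2+2\ve)$ on $B_\ve$. Some midpoint of two points of $f'(B_\ve)$ is then within $\eta$ of $y_\circ$, while all of $f'(B_\ve)$ is at distance at least $h_0-\eta$ from $y_\circ$. It suffices to choose $\theta$ so that $2\eta<h_0$.
\medskip

{\it Comment.} The same dichotomy holds for images of spheres, the inhomogeneous joint numerical ranges of \cite{Dym}. In Lemma 3 the minimizers lie on the sphere $|x|=\ve$, so its image is non-convex for all $\ve>\ve_P$. In Lemma 2 we have $\lambda_{\rm m}=\lambda_{\rm min}$ and $n>m$, so its image is convex for all $\ve$ by \cite[Proposition 3]{Dym}.

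\section{Hardness of Passing Polyak's Radius}\label{hard}

\subsection{The Exact Threshold}
We begin with the algebraic description of $\emax$ announced in the introduction.

\head{Lemma 4.} For any map \eqref{QM}, the system \eqref{sys} is solvable if and only if $\emax\le\ve$.

\head{Proof of Lemma 4.} We have $\lambda_{\rm m}(c\cdot A)=\min_{|u|\le1}u^*(c\cdot A)u$. So the constraints of \eqref{sys} not involving $x$ can be met exactly when $|c|=1$ and $\lambda=\lambda_{\rm m}(c\cdot A)$. Let $M_c=c\cdot A-\lambda_{\rm m}(c\cdot A)\succeq0$. If $M_cx=c\cdot v$, then $|(M_c+\epsilon)^{-1}c\cdot v|\le|x|$ for all $\epsilon>0$, and $\emax\le|x|$.

Conversely, the first minimum in \eqref{emax} does not decrease as $\epsilon$ decreases. If $\emax\le\ve$, then for each $\epsilon>0$ there are a unit $c$ and $x\in B_\ve$ with $(M_c+\epsilon)x=c\cdot v$. Since $M_c$ is continuous in $c$, a limit point as $\epsilon\to0$ gives a solution.
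\medskip

We reduce from the following problem, which is $\ER$-complete \cite{Sch}: do given integer polynomials of degree at most two have a common zero in the closed unit ball? A system without such a zero may have a doubly exponentially small residual, so Lemma 2 requires $SX$ to be at least as small. We produce such a number by repeated squaring, a standard device in this area (see \cite{SS}).

\head{Lemma 5.} Given such a system and an integer $K\ge1$, one can compute in polynomial time a rational admissible pair $(R,S)$, with $k$ independent of $K$, such that the following holds. If the system has a zero in the unit ball, there is $X\in\V$ with $RX=0$, $SX\ne0$ and $X_{11}\ge1-3/K^2$. Otherwise $\gamma>0$.

\head{Proof of Lemma 5.} Let $y'$ be the original variables. Homogenize the polynomials to degree two using a new variable $t$, and add the form $|y'|^2+s^2-t^2$. This gives a vector $q(y)$ of quadratic forms in $y=(t,y',s)\in\R^N$. The number $\mu=\min_{|y|=1}|q(y)|$ vanishes exactly when the original system has a zero in the unit ball.

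We apply \cite[Theorem 1]{JPT} to the quartic $|q|^2$ on the unit sphere. It says that if $H\ge2N+2$ bounds the absolute values of the coefficients of this quartic, then
\[
\mu=0\qquad\text{or}\qquad\mu^2\ge\big(2^{4-N/2}H\,4^N\big)^{-N8^N} .
\]
Put $a_j=8^{-2^j}$. We can thus compute $T\ge1$, bounded by a polynomial in the length of the system, such that $\mu=0$ or $\mu\ge a_T$.

Introduce variables $\zeta_1,\dots,\zeta_T,s'$, and let $\zeta_0$ stand for $t/8$. Let $\xi\in\R^k$ list all the variables, with $t$ first. Let $Q(\xi)$ consist of $q(y)$ and the forms
\[
t\zeta_{j+1}-\zeta_j^2\quad(0\le j<T),\qquad \zeta_T^2+s'^2-t^2 ,
\]
and let $Q'(\xi)=t\zeta_T$.

{\it The case $\mu=0$.} Then $Q$ has a zero with $t=1$ and $\zeta_j=a_j$. At this zero $Q'\ne0$, and the squares of the coordinates other than $t$ sum to at most $3$.

{\it The case $\mu>0$.} Write $\omega=|Q(\xi)|$, so that $\omega\ge\mu|y|^2\ge a_Tt^2$. If $\omega=0$ then $y=0$, and the added forms force $\xi=0$. We claim that
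\begin{equation}\label{nine}
|Q'(\xi)|\le9|Q(\xi)|\qquad\text{for all }\xi .
\end{equation}
If $t^2\le8\omega$, this follows from $\zeta_T^2\le t^2+\omega\le9\omega$. Otherwise rescale so that $t=1$ and $\omega<\frac18$. Then $|\zeta_j|\le a_j+2\omega$ by induction, because $\zeta_0=a_0$ and
\[
|\zeta_{j+1}|\le(a_j+2\omega)^2+\omega=a_{j+1}+\omega(1+4a_j+4\omega)\le a_{j+1}+2\omega .
\]
Hence $|\zeta_T|\le3\omega$, which proves \eqref{nine}.

{\it The operators.} Let $\Theta={\rm diag}(1,K,\dots,K)$. Define $R_0,S_0$ to vanish on antisymmetric matrices and to satisfy
\[
R_0(\xi\xi^T)=Q(\Theta\xi),\qquad S_0(\xi\xi^T)=Q'(\Theta\xi)\,{\rm diag}(1,0,\dots,0) .
\]
Compute an integer $H'\ge\max\{\|R_0\|,\|S_0\|\}$, and set $R=R_0/H'$ and $S=S_0/(20H')$. If $\mu=0$, apply $\Theta^{-1}$ to the zero found above and normalize. This gives the required $X$, with $X_{11}\ge(1+3/K^2)^{-1}$. If $\mu>0$, then $RX\ne0$ and $|SX|\le\frac9{20}|RX|$ on the compact set $\V$, so $\gamma>0$.

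\head{Proof of Proposition 1.} Apply Lemma 5 with $K=1$. The map $f_{R,S}$ is computable in polynomial time and has the stated $\nu$, $L$ and $A_i$. By Lemmas 3 and 2 it is tight if the system has a zero in the unit ball and unobstructed otherwise. This proves hardness. For membership, under the promise a map is tight exactly when $\emax<\infty$. By Lemma 4 this is the solvability of \eqref{sys} with its last inequality omitted.

\subsection{The Elementary Estimate}
For $f_{R,S}$ we have $L_P=\sqrt m$, so $\ve_0$ is much smaller than $\ve_P$. We now make all components but one nearly linear, which brings $L_P$ close to $L$.

\head{Proof of Proposition 2.} Choose integers $\Gamma,K$ of polynomial size with $\Gamma^2\ge m/\delta$ and $K^2\ge48\Gamma^2/\delta$, and let $f=f_{R,S}$ come from Lemma 5. Order the coordinates of $\R^m$ so that the first is the $(1,1)$ entry of $c_0$, and let $c'$ denote the other $m-1$ coordinates of $c$. With new variables $x'=(x_2',\dots,x_m')$ define
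\[
\tilde f_1(x,x')=f_1(x),\qquad \tilde f_i(x,x')=\Gamma^{-1}f_i(x)-4\re x_i'\quad(i\ge2) .
\]
In terms of $\Lambda={\rm diag}(1,\Gamma^{-1},\dots,\Gamma^{-1})$,
\[
c\cdot\tilde A=\big((\Lambda c)\cdot A\big)\oplus0,\qquad c\cdot\tilde v=\big((\Lambda c)\cdot v,\ 2c'\big) .
\]
For this map $\nu^2\ge2$ and $L_P^2=1+(m-1)/\Gamma^2\le1+\delta$. Hence
\begin{equation}\label{e0}
(1+\delta)^2\,\ve_0(\tilde f)^2\ge(1+\delta)/2 .
\end{equation}

Suppose $\gamma>0$. For unit $c$ the smallest eigenvalue of $c\cdot\tilde A$ is $-|\Lambda c|<0$. By \eqref{g}, the projection of $c\cdot\tilde v$ on its eigenvector has length at least $\gamma/(\sqrt2\,\Gamma)$. So $\tilde f$ is unobstructed.

Suppose instead that the system has a zero in the unit ball. Take $X$ from Lemma 5, $c=(X|0|0)$ and $b=2\Gamma c'$. Then $|b|^2=4\Gamma^2(1-X_{11}^2)\le24\Gamma^2/K^2\le\delta/2$. By \eqref{square},
\begin{multline*}
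(\Lambda^{-1}c)\cdot\tilde f(x,x')=(x-x_0)^*(c\cdot A+1)(x-x_0)+|x'-b|^2\\
-1-|b|^2-\big(|x|^2+|x'|^2\big) .
\end{multline*}
For $\ve^2>(1+\delta)/2$ the minimizers on $B_\ve$ are the points $(x_t,b)$ with $2|t|^2=\ve^2-\frac12-|b|^2>0$. Their image is a copy of the two points or the circle \eqref{face} under an invertible affine map. So $\tilde f(B_\ve)$ is non-convex. By \eqref{e0} this covers every $\ve>(1+\delta)\ve_0(\tilde f)$.

\head{Proof of the Corollary.} Suppose the algorithm returns $\ve>\ve_P$ on all unobstructed maps. Running it on $f_{R,S}$ and comparing $\ve^2$ with $\frac12$ decides an NP-hard problem. If it returns $\ve>(1+\delta)\ve_0$ on all unobstructed maps, run it on $\tilde f$ and compare $\ve^2$ with $(1+\delta)/2$, using \eqref{e0}.

\subsection{Well-Conditioned Maps}
The constants in Lemmas 2 and 3 do not depend on $k$. A constant gap in the quadratic system therefore gives a constant margin of stability for the map.

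The gap is supplied by Harrow and Montanaro \cite[Sections 3 and 4]{HM}, who build on \cite{ABDFS}. In matrix form, their protocol for 3-SAT gives the following. To a formula with $N$ clauses there corresponds a hermitian matrix $0\preceq\Omega\preceq1$ on $\C^r\otimes\C^r$, where $\log r=\sqrt N(\log N)^{O(1)}$. It is computable to any fixed accuracy in operator norm in time $r^{O(1)}$, and
\begin{equation}\label{hsep}
\max_{|a|=|b|=1}(a\otimes b)^*\,\Omega\,(a\otimes b)
\end{equation}
equals $1$ if the formula is satisfiable and is at most $\frac12$ otherwise.

\head{Proof of Proposition 3.} Let $\Omega'$ act on $(\C^r\otimes\C^r)^{\otimes2}$ as $\Omega$ on the first and fourth factors and as the identity on the other two. For a unit vector $\psi\in\C^r\otimes\C^r$ we have
\[
(\psi\otimes\psi)^*\,\Omega'\,(\psi\otimes\psi)=\Tr\big(\Omega\,(\rho_1\otimes\rho_2)\big) ,
\]
where $\rho_1,\rho_2$ are the reduced density matrices of $\psi$. By convexity this is at most \eqref{hsep}, and equality is attained at some $\psi=a\otimes b$.

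Let $k=2r^2$ and let $J=(\mathbb I\,|\,i\,\mathbb I)$ be the $r^2\times k$ matrix identifying $\R^k$ with $\C^r\otimes\C^r$. Regarding $r^2\times r^2$ matrices as vectors in $(\C^r\otimes\C^r)^{\otimes2}$, and this space as a real one, define
\[
RY=\tfrac14(1-\Omega')\big(J(Y+Y^T)J^T\big),\qquad SY=\tfrac1{10}Y .
\]
Since $\|J\|^2=2$, the pair is admissible. Moreover $R(\xi\xi^T)=\frac12(1-\Omega')(\psi\otimes\psi)$ with $\psi=J\xi$. If the formula is satisfiable, then $RX=0$ and $|SX|=\frac1{10}$ for some $X\in\V$. Otherwise $|RX|\ge\frac14$ on $\V$, and $\gamma\ge\frac1{64}-\frac1{100}$.

By Lemmas 3 and 2 there is $\theta>0$, depending only on $\delta$, such that $f_{R,S}$ satisfies case 1 or case 2 respectively, with $2\theta$ in place of $\theta$. By shrinking $R$ slightly and rounding, we compute a rational admissible pair $(R',S)$ with $\|R-R'\|\le\theta/2$. Then $\dist(f_{R,S},f_{R',S})\le\theta$, so $f_{R',S}$ satisfies the same case with $\theta$. It has $\nu=\sqrt2$, $L=1$ and input length $\ell=r^{O(1)}$. An algorithm with running time $\exp((\log\ell)^{2-\beta})$ would therefore solve 3-SAT in time $2^{o(N)}$.

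\section{Semidefinite Certificates}\label{sos}
We use the theorem of Grigoriev \cite{Gri} and Laurent \cite{Lau}; see also \cite[Sections 1.1 and 2.1]{KM}. For odd $k\ge3$ there is no polynomial identity
\begin{equation}\label{knap}
-1=\sigma+\sum_{i=1}^kh_i\,(y_i^2-1)+h\sum_{i=1}^ky_i
\end{equation}
in which $\sigma$ is a sum of squares and every summand has degree at most $k-1$.

\head{Proof of Proposition 4.} We encode the equations $y_i^2=1$, $\sum y_i=0$ in the operator $R$. The lower bound then follows by substituting polynomials into a certificate, as is usual in reductions between sum-of-squares proofs.

{\it The map.} Let $f=f_{R,S}$ be the real map with
\[
RY=\Big(\big(Y_{ii}-\tfrac1k\Tr Y\big)_{i=1}^k,\ \tfrac1k\sum_{i,j}Y_{ij}\Big),\qquad SY=\frac{Y}{10k^2} .
\]
The first part of $R$ is the orthogonal projection on traceless diagonal matrices. The second is the product with a unit matrix orthogonal to them. So the pair is admissible. Write $X\in\V$ as $yy^T/k$ with $|y|^2=k$. Then
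\begin{equation}\label{RX}
k\,RX=\Big((y_i^2-1)_{i=1}^k,\ \tfrac1k\big(\textstyle\sum_iy_i\big)^2\Big) .
\end{equation}
Each $y_i$ is within $|y_i^2-1|$ of $\pm1$. If $\sum(y_i^2-1)^2\le1/(4k)$, then $\sum y_i$ is within $\frac12$ of an odd integer, so $|\sum y_i|\ge\frac12$. Whether or not this holds, \eqref{RX} gives $|RX|\ge1/(4k^2)$. Hence $\gamma\ge(\frac1{64}-\frac1{100})k^{-4}>0$, and $f$ is unobstructed by Lemma 2.

{\it Radii $\ve\ge\ve_P$.} Let $\phi$ be the polynomial of degree at most four with $\phi(s)=\sqrt{1+s}$ at $s=0,\pm1/\sqrt2,\pm1$. With $X=yy^T/k$, substitute into \eqref{cert}
\begin{gather*}
c=(X|0|0),\qquad\lambda=-1,\qquad W=\phi(c\cdot A),\\
x=\tfrac12\big(c,(X,0,0)\big),\qquad u=\tfrac1{\sqrt2}\big(c,-(X,0,0)\big) .
\end{gather*}
These are polynomials in $y$ of degree at most $8$.

On the sphere $|y|^2=k$ the first three equations of \eqref{sys} hold by Lemma 1. There $G_1,G_2,G_3$ take the non-negative constant values $1$, $0$ and $\ve^2-\frac12$. The two sides of the fourth equation differ by $((R^TRX|0|0),0)$. By \eqref{RX}, the entries of this vector are linear combinations of the $y_i^2-1$ and $(\sum y_i)^2$.

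A polynomial vanishing on this sphere is divisible by $|y|^2-k=\sum(y_i^2-1)$. So each $F_i$, and each $G_j$ minus a non-negative constant, becomes a polynomial combination of the $y_i^2-1$ and $\sum y_i$, with terms of at most eight times the original degree. A certificate of degree $D$ thus becomes an identity \eqref{knap} with summands of degree at most $8D$. Therefore $8D\ge k$.

{\it Radii $\ve<\ve_P$.} Call a polynomial \emph{certified} if it has the form of the right side of \eqref{cert} with degree bounded by an absolute constant. For a vector $y=(a,b)$ split as in \eqref{A}, identity \eqref{P} gives, modulo $|c|^2=1$,
\[
|y|^2\pm y^T(c\cdot A)y=|b\pm P_c\,a|^2+\tfrac12\big(|c|^2|a|^2-\langle c,a\rangle^2\big)+\tfrac14|c^Ta-a^Tc|^2 .
\]
The right side is a sum of squares by Lagrange's identity. So the left side is certified for any vector $y$ of polynomials of bounded degree. Taking $y=u$ with the plus sign and adding $1-|u|^2$ shows that $1+\lambda$ is certified.

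Let $M=c\cdot A-\lambda$. Modulo the equations,
\begin{align*}
y^T(2-M)y&=\big(|y|^2-y^T(c\cdot A)y\big)+(1+\lambda)|y|^2,\\
y^T(2+M)y&=2|y|^2+|W^Ty|^2 ,
\end{align*}
so both are certified. The identity
\[
4(4-M^2)=(2+M)(2-M)(2+M)+(2-M)(2+M)(2-M)
\]
then shows that $4|x|^2-|Mx|^2$ is certified. So is $|Mx|^2-2$, by the equation $Mx=c\cdot v$ and \eqref{vv}. Adding these two polynomials to $4(\ve^2-|x|^2)$, we find that the negative constant $4\ve^2-2$ is certified. Division by $2-4\ve^2$ gives \eqref{cert} and completes the proof.

\end{document}
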